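# Finite-sample data-driven design under input saturation: an anti-windup approach to the largest contractive ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental-variable LMI designs for input-saturated linear plants have two limits. Their guarantees are asymptotic, and the sector condition caps the certified ellipsoid at what a non-saturating linear gain achieves. We remove both. Given a bound on the measurement noise level and a valid instrument, one finite experiment yields a convex program. Its solutions give a state feedback with a static anti-windup loop and, with prescribed probability, an ellipsoid of initial states converging at a prescribed rate. The program is semidefinite for up to four inputs, and a limit of semidefinite programs otherwise. If the plant is stabilizable at that rate, then, as the data uncertainty vanishes and a grid is refined, the certified radius tends to that of the best contractive ellipsoid under any feedback. With $m$ inputs, this radius is at most $\sqrt m$ times the sector-based optimum, and the order $\sqrt m$ is attained. If some mode lies outside the circle of the prescribed rate and none lies on it, the loss with $T$ samples is $O(T^{-1/2})$ under the usual conditions on the instrument. No method has a smaller order of loss when noise and initial state are Gaussian and no mode lies on the unit circle.

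## 1. Introduction

An exponentially unstable plant with bounded inputs can only be stabilized regionally, so a controller learned from data should come with an estimate of its basin of attraction (BoA). Breschi et al. (2023) and Porcari et al. (2023) obtain one from noisy state measurements through linear matrix inequalities (LMIs). They use the parametrization of De Persis and Tesi (2020), an instrument from a repeated experiment, and the sector condition of Gomes da Silva and Tarbouriech (2005). Our starting point is Theorem 1 of Porcari et al. (2023), which certifies an ellipsoid and a decay rate as the data length $T$ tends to infinity. Closed-loop experiments and anti-windup schemes are left open there.

Finite-data guarantees, again based on the sector condition, are given by Seuret and Tarbouriech (2023a,b) and Li et al. (2025) for exact state measurements and bounded process noise. Without saturation, Bisoffi et al. (2024) treat bounded measurement errors and Steentjes et al. (2022) treat cross-covariance bounds. Finite-sample instrumental-variable bounds appear in Zhang et al. (2025) and Modares (2026).

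Sector-based designs also have a ceiling that more data cannot raise: their optimal ellipsoid is already achieved by a linear gain that never saturates on it. The same holds for polytopic designs (Hu et al., 2002). Exact tests for a given ellipsoid have been studied for one input (Hu and Lin, 2002) and for several (Fiacchini et al., 2013; Li and Lin, 2014). We know of no convex multi-input design, even model-based, that optimizes both the ellipsoid and the feedback without loss.

This paper strengthens the theorem of Porcari et al. (2023) in three ways.

1. Given a noise level and a valid instrument, the guarantee holds with prescribed probability for every $T$. One experiment suffices, and for sub-Gaussian noise it may be run in closed loop.
2. The sector condition is replaced by an exact convex condition, realized by a static anti-windup loop. For plants stabilizable at the prescribed rate, the design approaches the best contractive ellipsoid under any feedback. The radius grows by a factor of order $\sqrt m$ on suitable plants with $m$ inputs.
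3. If some mode lies outside the circle of the prescribed rate and none lies on it, the loss due to noise is at most linear in a computable uncertainty index, typically of order $T^{-1/2}$.

Items 1 and 3 also hold for a plain gain $u=Kx$, relative to the sector-based optimum. The confidence set is built with known tools. The new ingredients are the exact condition, its coupling with the data, and the analysis of the loss.

Section 2 states the problem and Section 3 describes the plant through data. Section 4 contains the designs, including extensions to reachable sets and $\ell_2$-gains. Section 5 solves an example, Section 6 proves the two sharpness results, and Section 7 concludes.

**Notation.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $(x,v)$ for a stacked vector. For a matrix, $\|\cdot\|$, $\rho(\cdot)$ and $c(\cdot)$ are the spectral norm, spectral radius and condition number, $K_j$ is the $j$-th row of $K$, and $\operatorname{He}M=M+M^\top$. For $Q\succeq0$, the ellipsoid $\mathcal E(Q)=\{Q^{1/2}a:|a|\le1\}$ has support function $|p|_Q=(p^\top Qp)^{1/2}$. Given bounds $\bar u_j>0$, the box $\mathcal U=\{v:|v_j|\le\bar u_j\ \forall j\}$ has support function $\|q\|_{\bar u}=\sum_j\bar u_j|q_j|$. The projection onto $\mathcal U$ is $\operatorname{sat}$, and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. A matrix $X$ of order $n+m$ has blocks $X_{ik}$, with $X_{11}$ of order $n$.

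## 2. Setting and objectives

The plant is
$$x^+=Ax+Bv+w,\qquad v=\operatorname{sat}(u),\qquad y=x+e,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\Theta=[A\ \ B]$ is unknown. One experiment provides $v(t),w(t),y(t)$ for $t=0,\dots,T$. The designer also selects an instrument $\zeta(t)\in\mathbb R^{n_\zeta}$.

**Assumption 1.** For a known $\sigma>0$, one of the following holds.

- (a) For some filtration, $e(t)$ is $\mathcal F_t$-measurable, $\zeta(t)$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E[\exp(a^\top e(t))\mid\mathcal F_{t-1}]\le\exp(\sigma^2|a|^2/2)$ for all $a$.
- (b) The noise is zero-mean and white with covariance at most $\sigma^2I$, and the sequence $\zeta$ is independent of the sequence $e$.

Case (a) allows closed-loop data, with $\zeta(t)$ formed from past samples and an external reference. Case (b) covers lagged open-loop inputs, and also the instrument of Porcari et al. (2023) when their two experiments have independent noises.

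As in that paper, the controller acts on the exact state once deployed. We allow a static anti-windup gain $L$:
$$u=Kx+L\operatorname{dz}(u).\tag{2}$$
Given $\eta\in(0,1]$ and $w=0$, we seek $Q\succ0$ such that all solutions starting in $\mathcal E(Q)$ converge exponentially and satisfy
$$|x(t)|\le\eta^t\sqrt{c(Q)}\,|x(0)|.\tag{3}$$
The objective is to maximize the *radius* $\lambda_{\min}(Q)^{1/2}$. Throughout, $V(x)=x^\top Q^{-1}x$. We compare with two oracles that know $\Theta$.

**Definition 1 (Contractive ellipsoid).** For $Q\succ0$, the set $\mathcal E(Q)$ is *contractive* if every $x\in\mathcal E(Q)$ admits $v\in\mathcal U$ with $Ax+Bv\in\eta\mathcal E(Q)$. The supremum of the radii of contractive ellipsoids is $r_\star$.

No quadratic Lyapunov function can certify rate $\eta$ on an ellipsoid of radius above $r_\star$, whatever the feedback. In terms of support functions, contractivity reads
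$$|A^\top p|_Q\le\eta|p|_Q+\|B^\top p\|_{\bar u}\qquad\forall p.\tag{4}$$

The second oracle value, $r_{\rm sec}$, is the supremum of the radius under the conditions of Porcari et al. (2023, Theorem 1) with the exact model:
$$\operatorname{He}\begin{bmatrix}-\frac\eta2Q&0&0\\(K+H)Q&-M&0\\(A+BK)Q&-BM&-\frac\eta2Q\end{bmatrix}\prec0,\qquad H_jQH_j^\top<\bar u_j^2\quad\forall j,\tag{5}$$
with $M\succ0$ diagonal. Comparisons with the oracles use the next assumption, which is necessary for (5).

**Assumption 2.** Some $K_{\rm s}$ satisfies $\rho(A+BK_{\rm s})<\eta$.

## 3. Finite-sample data-driven description

Let $\bar Y$, $\Phi$, $Z$ and $E$ have columns $y(t+1)-w(t)$, $(y(t),v(t))$, $\zeta(t)$ and $(e(t+1),e(t))$, respectively, for $t=0,\dots,T-1$. Define
$$\Gamma=Z^\top(TI+ZZ^\top)^{-1/2},\qquad\Psi_1=\bar Y\Gamma,\qquad\Psi_0=\Phi\Gamma .$$
Fix $\delta\in(0,1)$. In cases (a) and (b), respectively, set
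$$\beta=16\sigma^2\log\frac{2\cdot5^n\det(I+ZZ^\top/T)^{1/2}}{\delta},\qquad\beta=\frac{2nn_\zeta\sigma^2}{\delta}.$$
The data enter the design only through
$$\Pi=\beta\operatorname{diag}(I_n,I_n,0_m)-\begin{bmatrix}\Psi_1\\-\Psi_0\end{bmatrix}\begin{bmatrix}\Psi_1\\-\Psi_0\end{bmatrix}^\top .$$
Their quality is measured by the *uncertainty index*
$$\varepsilon=\sqrt\beta/\mu\in(0,\infty],\qquad\mu=\lambda_{\min}(\Psi_0\Psi_0^\top)^{1/2}.$$

**Lemma 1 (Confidence set).** Under Assumption 1, the event $\Omega=\{\|E\Gamma\|^2\le\beta\}$ has probability at least $1-\delta$. On $\Omega$,
$$[I\ \ \Theta]\,\Pi\,[I\ \ \Theta]^\top\succeq0.\tag{6}$$

*Proof.* In case (a) we use Theorem 1 of Abbasi-Yadkori et al. (2011) with regularizer $TI$. It states that, for a row $g$ of conditionally $\sigma$-sub-Gaussian scalars and predictable regressors $\zeta(t)$, with probability at least $1-\delta'$,
$$|g\Gamma|^2\le2\sigma^2\log\big(\det(I+ZZ^\top/T)^{1/2}/\delta'\big).$$
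Apply it to $a^\top e(t)$ and to $a^\top e(t+1)$, where $a$ ranges over a $1/2$-net of the unit sphere with at most $5^n$ points, and take $\delta'=\delta/(2\cdot5^n)$. The spectral norm is at most twice the maximum over the net. With probability at least $1-\delta$, both block rows of $E\Gamma$ therefore have squared norm at most $\beta/2$.

In case (b), $\Gamma^\top\Gamma\preceq I$ gives $\mathbb E[\operatorname{tr}(E\Gamma\Gamma^\top E^\top)\mid Z]\le2nn_\zeta\sigma^2$, and Markov's inequality applies.

Finally, (1) gives $\Psi_1-\Theta\Psi_0=[I\ \ {-A}]E\Gamma$. On $\Omega$ we obtain
$$|(\Psi_1-\Theta\Psi_0)^\top p|^2\le\beta(|p|^2+|A^\top p|^2)\qquad\forall p,\tag{7}$$
which is (6). ∎

The next lemma bounds the price of using $\Pi$ in place of $\Theta$. Let $\theta=1+\|A\|^2$.

**Lemma 2 (Accuracy).** On $\Omega$, if $\varepsilon\le1/3$, then for all $p$, $d$ and $\xi=\Theta^\top p+d$,
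$$-\frac4{\mu^2}\,(p,\xi)^\top\Pi\,(p,\xi)\ge\frac{10}9|d|^2-12\theta\varepsilon^2|p|^2.\tag{8}$$

*Proof.* By (7), $|\Psi_1^\top p-\Psi_0^\top\xi|^2\ge\frac12\mu^2|d|^2-\beta\theta|p|^2$. The diagonal term of $\Pi$ contributes at most $2\beta\theta|p|^2+2\beta|d|^2$. Subtract the second bound from the first, then use $\beta=\varepsilon^2\mu^2$ and $2-8\varepsilon^2\ge10/9$. ∎

*Remark 1.* The usual conditions on an instrument are $\|ZZ^\top\|\le c_1T$ and $\Phi Z^\top Z\Phi^\top\succeq c_2T^2I$, with $c_1,c_2>0$. For fixed $\delta$ they keep $\beta$ bounded and give $\mu^2\ge c_2T/(1+c_1)$. Hence $\varepsilon=O(T^{-1/2})$.

## 4. Design strategies

### 4.1 Exact regional quadratic certificates

The design uses a second ellipsoid $\mathcal E(X)$, made of state-input pairs. The data will certify that $\Theta$ maps $\mathcal E(X)$ into $\eta\mathcal E(Q)$. It then remains to ensure that each $x\in\mathcal E(Q)$ has an admissible input with $(x,v)\in\mathcal E(X)$. This second requirement involves neither the plant nor the data.

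**Definition 2 (Cost).** A pair $(Q,X)$ of positive semidefinite matrices has *cost* $\alpha\ge0$ if
$$|p|_Q\le|(p,q)|_X+\sqrt\alpha\,\|q\|_{\bar u}\qquad\forall p,q.\tag{9}$$
It has *linear cost* $\alpha$ if $X\succeq\bar X\succeq0$ for some $\bar X$ with $\bar X_{11}=Q$ and $(\bar X_{22})_{jj}\le\alpha\bar u_j^2$ for all $j$. In neither case need $\alpha$ be minimal.

Linear cost $\alpha$ implies cost $\alpha$, by the triangle inequality for $|\cdot|_{\bar X}$. Both properties persist when $X$ increases. Moreover, a nonnegative combination of pairs has the same combination of their costs. This is immediate for linear costs, and follows from Minkowski's inequality for (9).

For $X\succ0$, let $W=(X_{22}-X_{21}X_{11}^{-1}X_{12})^{-1}$, let $W_{\rm d}$ be its diagonal part, and define
$$K=X_{21}X_{11}^{-1},\qquad L=I-W^{-1}W_{\rm d}.\tag{10}$$
The next lemma uses the known equivalence between algebraic loops and quadratic programs (Syaichu-Rohman et al., 2003). Related controllers appear in Hu and Lin (2001) and Dai et al. (2009).

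**Lemma 3 (Anti-windup realization).** Let $Q,X\succ0$ and $s>0$.

- (i) The pair $(Q,X)$ has cost $s^{-2}$ if and only if every $x\in s\mathcal E(Q)$ admits $v\in\mathcal U$ with $(x,v)\in s\mathcal E(X)$.
- (ii) With the gains (10), equation (2) has a unique solution $u$ for every $x$. If the pair has cost $s^{-2}$, then $v=\operatorname{sat}(u)$ satisfies
$$(x,v)^\top X^{-1}(x,v)\le V(x)\qquad\forall x\in s\mathcal E(Q).\tag{11}$$

*Proof.* Inequality (9) with $\alpha=s^{-2}$ is the support-function form of $s\mathcal E(Q)\times\{0\}\subset s\mathcal E(X)+\{0\}\times\mathcal U$. Since $\mathcal U=-\mathcal U$, this proves (i).

For (ii), write
$$(x,v)^\top X^{-1}(x,v)=x^\top X_{11}^{-1}x+(v-Kx)^\top W(v-Kx).$$
This function has a unique minimizer $v\in\mathcal U$, characterized by $W(Kx-v)$ being normal to $\mathcal U$ at $v$. The map $u\mapsto(\operatorname{sat}(u),W_{\rm d}\operatorname{dz}(u))$ is a bijection onto the pairs formed by a point of $\mathcal U$ and a normal vector at that point. Equation (2) is equivalent to $W(Kx-\operatorname{sat}(u))=W_{\rm d}\operatorname{dz}(u)$. It thus has exactly one solution, whose saturation is the minimizer.

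If $V(x)=a^2$ with $0<a\le s$, apply (i) to $(s/a)x$ and multiply the resulting pair by $a/s$. The input stays admissible, so the minimum is at most $a^2$. The case $x=0$ is trivial. ∎

To express (9) through LMIs, introduce the convex set of symmetric matrices
$$\mathcal S=\{S:\ q^\top Sq\le\|q\|_{\bar u}^2\ \ \forall q\in\mathbb R^m\},$$
whose elements may be indefinite. For $N\ge1$, put $\nu_k=\cos^2\frac{(2k-1)\pi}{4N}$ and $\kappa_N=1+\pi^2/N^2$, and consider
$$X\succ0,\qquad\kappa_N\begin{bmatrix}Q&0\\0&0\end{bmatrix}\preceq\frac{X}{\nu_k}+\frac1{1-\nu_k}\begin{bmatrix}0&0\\0&S_k\end{bmatrix},\qquad s^2S_k\in\mathcal S,\quad k=1,\dots,N.\tag{12}$$

**Lemma 4 (LMI form).** Let $Q,X\succ0$. If (12) holds, then $(Q,X)$ has cost $s^{-2}$. Conversely, if $(\kappa_NQ,X)$ has cost $s^{-2}$, then (12) holds for some $S_1,\dots,S_N$.

*Proof.* We first show that, for $a,b\ge0$,
$$(a+b)^2\le\min_k\Big(\frac{a^2}{\nu_k}+\frac{b^2}{1-\nu_k}\Big)\le\kappa_N(a+b)^2.\tag{13}$$
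The left inequality is the usual one of ellipsoidal calculus (Kurzhanski and Vályi, 1997). Normalize $a+b=1$. The bracket then equals $1+(a-\nu_k)^2/(\nu_k(1-\nu_k))$.

Write $a=\cos^2\psi$ with $\psi\in[0,\pi/2]$, and let $h=\pi/(4N)$. Choose $\varphi=(2k-1)h$ with $|\varphi-\psi|\le h$. Since $\sin2\varphi\ge\sin2h\ge h$,
$$|a-\nu_k|=|\sin(\varphi+\psi)\sin(\varphi-\psi)|\le2h\sin2\varphi .$$
As $\nu_k(1-\nu_k)=\frac14\sin^22\varphi$, the bracket is at most $1+16h^2=\kappa_N$.

Now evaluate (12) at $(p,q)$ and apply the right inequality of (13) with $a=|(p,q)|_X$ and $b=\|q\|_{\bar u}/s$. This gives (9).

For the converse, taking $q=0$ shows that $\kappa_NQ\preceq X_{11}\prec X_{11}/\nu_k$. Therefore
$$q^\top S_kq:=(1-\nu_k)\max_p\Big(\kappa_N|p|_Q^2-\frac{|(p,q)|_X^2}{\nu_k}\Big)$$
defines a quadratic form, and the matrix inequality in (12) holds by construction. The hypothesis and the left inequality of (13) give $q^\top S_kq\le\|q\|_{\bar u}^2/s^2$. ∎

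*Remark 2 (Representing $\mathcal S$).* We have $S\in\mathcal S$ if and only if $\bar u\bar u^\top-DSD$ is copositive for each diagonal sign matrix $D$. Following de Klerk and Pasechnik (2002), let $\mathcal S_\ell$ consist of those $S$ for which, for every $D$ and some $P_D\succeq0$, the polynomial
$$(q_1+\dots+q_m)^\ell\,q^\top(\bar u\bar u^\top-DSD-P_D)q$$
has nonnegative coefficients. These sets are described by LMIs, increase with $\ell$, and lie in $\mathcal S$.

A copositive matrix of order at most four is the sum of a positive semidefinite and an entrywise nonnegative matrix (Diananda, 1962). Thus $\mathcal S_0=\mathcal S$ for $m\le4$.

A form that is positive on the simplex has nonnegative coefficients after multiplication by a high power of $\sum_jq_j$ (Pólya, 1928). For any $m$, any $S\in\mathcal S$ and $0<a<1$, it follows that $aS\in\mathcal S_\ell$ for large $\ell$.

The counterpart of (12) for a plain gain is
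$$X\succeq0,\qquad X_{11}=Q,\qquad(X_{22})_{jj}\le\bar u_j^2\quad\forall j.\tag{14}$$
With $Q\succ0$ and $K=X_{21}Q^{-1}$, a Schur complement in (14) gives
$$(A+BK)Q(A+BK)^\top\preceq\Theta X\Theta^\top,\qquad K_jQK_j^\top\le\bar u_j^2.\tag{15}$$
In particular, $Kx$ does not saturate on $\mathcal E(Q)$.

Under Assumption 2 we fix, once and for all, a pair $Q_{\rm s},X_{\rm s}\succ0$ and a number $b>1$ with
$$(X_{\rm s})_{11}=Q_{\rm s},\qquad b^2\Theta X_{\rm s}\Theta^\top+I\preceq\eta^2Q_{\rm s}.\tag{16}$$
To construct them, choose $b\rho(A+BK_{\rm s})<\eta$ and solve $\eta^2Q_{\rm s}=b^2(A+BK_{\rm s})Q_{\rm s}(A+BK_{\rm s})^\top+2I$. Then add a small positive multiple of $\operatorname{diag}(0,I)$ to $[I\ \ K_{\rm s}^\top]^\top Q_{\rm s}[I\ \ K_{\rm s}^\top]$. This pair has some linear cost $\alpha_{\rm s}>0$, and (16) persists if $b$ is decreased.

The last lemma is the ceiling mentioned in the introduction (compare Hu et al., 2002).

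**Lemma 5 (Sector ceiling).** Under Assumption 2, $r_{\rm sec}$ is the supremum of the radius subject to (14) and $\Theta X\Theta^\top\preceq\eta^2Q$. In particular, $r_{\rm sec}\le r_\star$.

*Proof.* Evaluate (5) at $(a,-B^\top p,p)$. The terms in $K$ and $M$ cancel, leaving
$$2p^\top(A-BH)Qa\le\eta(|a|_Q^2+|p|_Q^2).$$
Hence $(A-BH)Q(A-BH)^\top\preceq\eta^2Q$, and $X=[I\ \ {-H^\top}]^\top Q[I\ \ {-H^\top}]$ is feasible.

Conversely, mix a feasible $X$ with $X_{\rm s}/(2\alpha_{\rm s})$, giving the latter an arbitrarily small weight. All inequalities become strict. By (15), condition (5) then holds with $K=-H=X_{21}Q^{-1}$ and $M$ a small positive multiple of $I$. The last claim also follows from (15). ∎

Adding the gain $L$ to the sector-based design only replaces $M$ by $(I-L)M$ in (5), and the same cancellation occurs. Anti-windup therefore raises the ceiling only if the sector condition is abandoned.

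### 4.2 BoA estimate with finite-sample guarantees

The data are used in the single LMI
$$\begin{bmatrix}\eta^2Q&0\\0&-X\end{bmatrix}-\tau\Pi\succ0,\qquad Q\succ0,\quad\tau\ge0.\tag{17}$$
We consider the following designs.

- **Design $0$** imposes (17) and (14), and takes $K=X_{21}Q^{-1}$ and $L=0$.
- **Design $N\ge1$** imposes (17) and (12) with $s=1$, and takes the gains (10).

Let $\hat r_N$ be the supremum of the radius over the solutions of design $N$, with $\hat r_N=0$ if there are none.

**Theorem 1.** Let Assumption 1 hold and let $T\ge1$. On the event $\Omega$, whose probability is at least $1-\delta$, the following statements hold.

- **(i)** For every solution of any design, the loop (2) is well posed and, for $w=0$, the origin is exponentially stable. The set $\mathcal E(Q)$ is forward invariant and lies in the basin of attraction, and (3) holds on it.
- **(ii)** Under Assumption 2, $\hat r_0\le r_{\rm sec}$ and $\hat r_N\le r_\star$. For each $r<r_\star$ there are $N_0$ and $\varepsilon_0>0$ such that $\hat r_N\ge r$ whenever $N\ge N_0$ and $\varepsilon\le\varepsilon_0$. For each $r<r_{\rm sec}$ there is $\varepsilon_0>0$ such that $\hat r_0\ge r$ whenever $\varepsilon\le\varepsilon_0$.
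- **(iii)** Under Assumption 2, suppose that $A$ has an eigenvalue of modulus greater than $\eta$ and none of modulus $\eta$. Then $r_\star<\infty$ and, for some $C$ and all $N\ge1$,
$$\hat r_0\ge(1-C\varepsilon)\,r_{\rm sec},\qquad\hat r_N\ge\big(1-C(\varepsilon+N^{-2})\big)\,r_\star .$$

The constants depend only on $A,B,\bar u,\eta$ and, in (ii), on $r$.

*Proof.* **Item (i).** Multiply (17) by $[I\ \ \Theta]$ and its transpose, and use (6). This gives $\Theta X\Theta^\top\preceq\eta_1^2Q$ for some $\eta_1<\eta$. It follows that $V(x^+)\le\eta_1^2V(x)$ on $\mathcal E(Q)$: for $N=0$ use (15), and for $N\ge1$ use Lemma 4 and (11). Iterating, and bounding $V$ through the extreme eigenvalues of $Q$, proves (i).

**A feasibility criterion.** Put $\kappa_0=1$. Let $\varepsilon\le1/3$, and let $Q',X'\succ0$ have cost $\alpha>0$, or linear cost $\alpha$ if $N=0$. Suppose that some $\lambda>0$ satisfies
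$$\kappa_N|\Theta^\top p+d|_{X'}^2+13\theta\lambda\varepsilon^2|p|^2\le\eta^2|p|_{Q'}^2+\lambda|d|^2\qquad\forall p,d.\tag{18}$$
We claim that
$$\hat r_N^2\ge\lambda_{\min}(Q')/(\kappa_N\alpha).\tag{19}$$

Take $(Q,X,\tau)=(Q',\kappa_NX',4\lambda/\mu^2)$. By (8) and (18), the quadratic form in (17) at $(p,\Theta^\top p+d)$ is at least $\theta\lambda\varepsilon^2|p|^2+\lambda|d|^2/9$. Thus (17) holds, and it still holds after the three variables are divided by $\kappa_N\alpha$.

After this division, $(\kappa_NQ,X)=(Q',X')/\alpha$ has cost $1$. For $N\ge1$, Lemma 4 gives (12). For $N=0$, replace $X$ by the matrix $\bar X$ of Definition 2, which preserves (17) and gives (14). This proves (19).

**Item (ii).** The upper bounds follow from the proof of (i) and Lemma 5.

Let $\mathcal E(Q)$ be contractive with radius $r_1>r$, and let $\varrho$ bound $|(x,v)|$ on $\mathcal E(Q)\times\mathcal U$. For $h>0$ define
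$$X_h=(1+h\varrho^2)\,(\eta^{-2}\Theta^\top Q^{-1}\Theta+hI)^{-1}.$$
By contractivity and Lemma 3(i), $(Q,X_h)$ has cost $1$. Also, $\Theta X_h\Theta^\top\preceq(1+h\varrho^2)\eta^2Q$.

For $a>0$, the pair $(Q',X')=(Q,X_h)+a(Q_{\rm s},X_{\rm s})$ has cost $1+a\alpha_{\rm s}$. By (16), for $h$ small and $N_0$ large,
$$\kappa_{N_0}\Theta X'\Theta^\top\prec\eta^2Q'.$$
The form $\eta^2|p|_{Q'}^2+\lambda|d|^2-\kappa_{N_0}|\Theta^\top p+d|_{X'}^2$ is then positive definite for large $\lambda$. Hence (18) holds for all $N\ge N_0$ and all small $\varepsilon$, and (19) gives
$$\hat r_N^2\ge\frac{r_1^2}{\kappa_N(1+a\alpha_{\rm s})}.$$
Choosing $a$ small and $N_0$ large yields $\hat r_N\ge r$. For design $0$, repeat the argument with a pair $(Q,X)$ from Lemma 5 in place of $(Q,X_h)$.

**Item (iii).** Near-optimal matrices $Q$ and $X$ may be unbounded, so a direct perturbation argument is not enough. We separate a bounded part from a large part, and show that the large part feels the uncertainty only to second order.

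*Step 1: the bounded part.* Let $P_+$ be the spectral projector of $A$ for the eigenvalues of modulus greater than $\eta$, and let $P_-=I-P_+$. Let $A^\sharp$ be the inverse of $A$ on the range of $P_+$ and zero on the range of $P_-$. Then $AA^\sharp=A^\sharp A=P_+$ and $\rho(\eta A^\sharp)<1$.

Take any contractive $\mathcal E(Q)$, of radius $r$, and put $Q_+=P_+QP_+^\top$. Applying (4) to $g=(A^\sharp)^\top p$ gives
$$|p|_{Q_+}\le\eta|g|_{Q_+}+\|B^\top g\|_{\bar u}.\tag{20}$$
Iterating (20), we find
$$|p|_{Q_+}\le\sum_{t\ge0}\eta^t\big\|B^\top\big((A^\sharp)^\top\big)^{t+1}p\big\|_{\bar u}.$$
So $\|Q_+\|$ is bounded independently of $Q$. Since $Q_+\succeq r^2P_+P_+^\top$ and $P_+\ne0$, we get $r_\star<\infty$.

Define
$$X_+=\operatorname{diag}\big(\eta^2A^\sharp Q_+(A^\sharp)^\top,0\big),\qquad R=|\bar u|\begin{bmatrix}-A^\sharp B\\I\end{bmatrix}.$$
Then $X_+$ is bounded independently of $Q$, and
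$$\Theta X_+\Theta^\top=\eta^2Q_+,\qquad\Theta R=|\bar u|P_-B.$$
Because $\|B^\top g\|_{\bar u}\le\|q\|_{\bar u}+|\bar u||q-B^\top g|$, inequality (20) implies
$$|p|_{Q_+}\le|(p,q)|_{X_+}+|R^\top(p,q)|+\|q\|_{\bar u}.$$
By Young's inequality, for $0<h\le1$ the pair
$$\big(Q_+,\ (1+h)X_++(2/h)RR^\top\big)\tag{21}$$
has cost $1$.

If $(Q,X)$ is a pair from Lemma 5, then (21) has linear cost $1$. Indeed, put $\bar X=\operatorname{diag}(P_+,I)\,X\operatorname{diag}(P_+,I)^\top$, whose diagonal blocks are $Q_+$ and $X_{22}$. Since $\|X_{22}\|\le|\bar u|^2$,
$$|(p,q)|_{\bar X}=|\Theta^\top g+(0,q-B^\top g)|_X\le|(p,q)|_{X_+}+|R^\top(p,q)|.$$
So the second matrix in (21) dominates $\bar X$.

*Step 2: the large part.* No eigenvalue has modulus $\eta$, so we can decrease $b>1$ in (16) until $b\rho(AP_-)<\eta$. Let $Q_-\succeq0$ solve
$$\eta^2Q_-=b^2(AP_-)Q_-(AP_-)^\top+P_-\big(2b^2|\bar u|^2BB^\top+\eta^2r_\star^2I\big)P_-^\top,$$
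and put $X_-=2RR^\top+\operatorname{diag}(Q_-,0)$. Neither matrix depends on $Q$. Since $Q_-=P_-Q_-P_-^\top$,
$$b^2\Theta X_-\Theta^\top\preceq\eta^2Q_-,\qquad Q_-\succeq r_\star^2P_-P_-^\top.\tag{22}$$

*Step 3: the candidate.* Let $h=\varepsilon+\kappa_N-1$. With a constant $C_2>0$ fixed below, define
$$Q'=Q_++\frac{Q_-}h+C_2hQ_{\rm s},\qquad X'=(1+h)X_++\frac{X_-}h+C_2hX_{\rm s}.$$
Assume for now that $h\le h_0:=\min\{1/3,\,b-1,\,C_2^{-1/2}\}$. The pair $(Q_-,\operatorname{diag}(Q_-,0))$ has linear cost $0$. Hence $(Q',X')$ has cost $1+C_2\alpha_{\rm s}h$, and this cost is linear whenever that of (21) is. Moreover, (22) and
$$|p|^2\le(1+h)\big(|P_+^\top p|^2+|P_-^\top p|^2/h\big)$$
give $Q'\succeq r^2I/(1+h)$.

*Step 4: verification of (18).* Let $\xi=\Theta^\top p+d$, and note that $\kappa_N\le1+h\le b$. For any $X\succeq0$ and $a>1$,
$$|\xi|_X^2\le a|\Theta^\top p|_X^2+\frac a{a-1}|d|_X^2 .$$
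Use $a=1+h$ for $X_+$, and $a=b$ for $X_-$ and $X_{\rm s}$. By Step 1, (22) and (16), there is a constant $C_1>0$, independent of $Q$, $h$ and $C_2$, such that
$$\begin{aligned}
\kappa_N(1+h)|\xi|_{X_+}^2&\le\eta^2|p|_{Q_+}^2+C_1h|p|^2+C_1|d|^2/h,\\
\kappa_N|\xi|_{X_-}^2&\le\eta^2|p|_{Q_-}^2+C_1|d|^2,\\
\kappa_N|\xi|_{X_{\rm s}}^2&\le\eta^2|p|_{Q_{\rm s}}^2-|p|^2+C_1|d|^2 .
\end{aligned}$$
Add these inequalities with weights $1$, $1/h$ and $C_2h$. Since $C_2h\le1/h$,
$$\kappa_N|\xi|_{X'}^2+(C_2-C_1)h|p|^2\le\eta^2|p|_{Q'}^2+\frac{3C_1}h|d|^2 .$$
Choose $\lambda=3C_1/h$ and $C_2=(1+39\theta)C_1$. Then (18) holds because $\varepsilon\le h$, and (19) yields
$$\hat r_N^2\ge\frac{r^2}{(1+h)^2(1+C_2\alpha_{\rm s}h)}.$$
Let $r\to r_\star$ for $N\ge1$, and $r\to r_{\rm sec}$ for $N=0$. This proves (iii) when $h\le h_0$. For $h>h_0$ the claim is trivial once $C$ is large enough. ∎

The BoA problem is thus addressed by the convex program
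$$\text{maximize }\alpha\quad\text{subject to}\quad Q\succeq\alpha I,\ \ (17),\ \ (12)\text{ with }s=1,\tag{23}$$
whose value, when it is feasible, is $\hat r_N^2$. For $m\le4$ this is a semidefinite program. For larger $m$, replacing $\mathcal S$ by $\mathcal S_\ell$ gives semidefinite programs whose solutions all enjoy item (i). Their values increase to $\hat r_N^2$, by Remark 2 and a scaling of all variables by $a<1$.

No matrix dimension depends on $T$. Under item (iii) and Remark 1, $N\ge T^{1/4}$ gives a relative loss $O(T^{-1/2})$. All designs share the event $\Omega$, so one may solve several and keep the best.

### 4.3 Reachable set and $\ell_2$-gain

The other two problems of Porcari et al. (2023) only require a different data LMI. Let $\|w\|_2\le s$ with $s>0$, and let $z=C_zx+D_uv+D_ww$ with known matrices. Call $(Q,\gamma)$, with $Q\succ0$ and $\gamma>0$, a *certificate* for a state feedback $v(x)\in\mathcal U$ if, for some $\chi<1$,
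$$V(x^+)+|z|^2/\gamma^2\le\chi\big(V(x)+|w|^2\big)\qquad\forall x\in s\mathcal E(Q),\ \forall w.\tag{24}$$
A certificate proves exponential stability. By summation, it also shows that solutions from $x(0)=0$ stay in $s\mathcal E(Q)$ and satisfy $\|z\|_2\le\gamma\|w\|_2$.

In place of (17) we require $Q\succ0$, $\tau\ge0$ and, for all $(p,g,\xi)\ne0$,
$$|p|_Q^2+\gamma^2|g|^2-|p+D_w^\top g|^2-\big|\xi+[C_z\ \ D_u]^\top g\big|_X^2-\tau(p,\xi)^\top\Pi(p,\xi)>0.\tag{25}$$
This is an LMI in $(Q,X,\gamma^2,\tau)$.

**Theorem 2.** Under Assumption 1, the following hold on $\Omega$.

- (i) If (12) and (25) hold, then $(Q,\gamma)$ is a certificate for the controller (2), (10).
- (ii) If $(Q,\gamma)$ is a certificate for some state feedback, then (12) and (25) are feasible with this $(Q,\gamma)$ for all sufficiently large $N$ and sufficiently small $\varepsilon$.

*Proof.* Let
$$\bar\Theta=\begin{bmatrix}A&B\\C_z&D_u\end{bmatrix},\qquad\bar D=\begin{bmatrix}I\\D_w\end{bmatrix},\qquad G=\operatorname{diag}(Q,\gamma^2I)-\bar D\bar D^\top .$$
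Setting $\xi=\Theta^\top p$ in (25) and using (6) gives $\bar\Theta X\bar\Theta^\top\prec G$. Hence, for some $\chi<1$, the left side of (24) is at most $\chi\big((x,v)^\top X^{-1}(x,v)+|w|^2\big)$. Lemma 4 and (11) prove (i).

For (ii), taking $w$ large in (24) shows that $G\succ0$. Maximizing $V(x^+)+|z|^2/\gamma^2-|w|^2$ over $w$ then gives $|\bar\Theta(x,v(x))|_{G^{-1}}^2\le\chi s^2$ on $s\mathcal E(Q)$.

Put $X=(\bar\Theta^\top G^{-1}\bar\Theta+hI)^{-1}$ with $h>0$, so that $\bar\Theta X\bar\Theta^\top\prec G$. The pairs $(x,v(x))$ are bounded and $\chi<1$. For $h$ small and $N$ large, we therefore have $(\sqrt{\kappa_N}\,x,v(x))\in s\mathcal E(X)$ on $s\mathcal E(Q)$. Lemmas 3(i) and 4 give (12).

Finally, write $\xi=\Theta^\top p+d$. The terms of (25) without $\tau$ form a positive definite form on the subspace $d=0$. Adding $\lambda|d|^2$ with $\lambda$ large makes it positive definite everywhere. By (8), condition (25) holds with $\tau=4\lambda/\mu^2$ when $\varepsilon$ is small. ∎

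Minimizing $\gamma^2$ addresses the $\ell_2$-gain problem. Deleting $z$ and $g$ and minimizing $\operatorname{tr}Q$ addresses the reachable set problem.

## 5. Analytical example

Let $\eta=1$, $\bar u_j=1$ and $A=2I$, and let $B$ have full row rank and columns $b_j$. Condition (4) reduces to $|p|_Q\le|B^\top p|_1$, so
$$r_\star=\min_{|p|=1}|B^\top p|_1.\tag{26}$$
For a pair of radius $r$ in Lemma 5, (15) gives $|K_j|\le1/r$ and $\rho(2I+BK)\le1$. Hence $n\le-\operatorname{tr}(BK)\le\sum_j|b_j|/r$, that is,
$$r_{\rm sec}\le\frac1n\sum_j|b_j|.\tag{27}$$

Now take $n=3$ and $m=4$, with the $b_j$ the unit vertices of a regular tetrahedron. Then $BB^\top=\frac43I$, and $K=-\frac34B^\top$ attains (27).

The vector $q=B^\top p$ ranges over all vectors with zero sum. Its positive and negative parts have equal mass, so $|q|_1\ge\sqrt2|q|$, with equality at $(1,-1,0,0)$. Therefore
$$r_{\rm sec}^2=\frac{16}9,\qquad r_\star^2=\frac83 .$$
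Here (23) is a semidefinite program and Theorem 1(iii) applies. As $\varepsilon\to0$ and $N\to\infty$, its value tends to $3/2$ times the value that the sector-based design achieves with the exact model.

## 6. Comparison with other designs

*Sector-based designs.* We first determine how far the ceiling can be raised.

**Proposition 1.** Under Assumption 2, $r_{\rm sec}\le r_\star\le\sqrt m\,r_{\rm sec}$. There is a universal $c_0>0$ such that, for every $m\ge2$, $\eta$ and $\bar u$, some plant satisfying the hypotheses of Theorem 1(iii) has $r_\star\ge c_0\sqrt m\,r_{\rm sec}$.

*Proof.* Rescale so that $\eta=1$ and $\bar u_j=1$. Given a contractive ellipsoid, change coordinates so that $Q=I$. Then (4) gives $|A^\top p|\le|p|+\sqrt m|B^\top p|$.

We show that $A$ belongs to the compact convex set $\{F-BK:\|F\|\le1,\ \|K\|\le\sqrt m\}$. Its support function at a square matrix $P$ is $\operatorname{tr}M_1+\sqrt m\operatorname{tr}M_2$, where
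$$M_1=(P^\top P)^{1/2},\qquad M_2=(P^\top BB^\top P)^{1/2}.$$
By continuity, it suffices to consider invertible $P$. Simultaneous diagonalization by congruence gives a basis $f_i$ with $M_1=\sum_if_if_i^\top$ and $M_2=\sum_ia_if_if_i^\top$, where $a_i\ge0$. Let $f_i^*$ be the dual basis and put $p_i=Pf_i^*$. Then
$$P=\sum_ip_if_i^\top,\qquad|p_i|=|M_1f_i^*|=|f_i|,\qquad|B^\top p_i|=|M_2f_i^*|=a_i|f_i|.$$
Consequently,
$$\operatorname{tr}(P^\top A)\le\sum_i|A^\top p_i||f_i|\le\sum_i(1+\sqrt m\,a_i)|f_i|^2=\operatorname{tr}M_1+\sqrt m\operatorname{tr}M_2 .$$
Thus $\|A+BK\|\le1$ for some $K$ with $\|K\|\le\sqrt m$. The matrix $X=\frac1m[I\ \ K^\top]^\top[I\ \ K^\top]$ satisfies the conditions of Lemma 5 with $Q/m$ in place of $Q$. These conditions are invariant under the change of coordinates, which proves the upper bound.

For the lower bound we use Kashin's theorem (Kashin, 1977; see Ball, 1997, Lecture 4). It provides a universal $c_1>0$ and, for each $n$, an orthogonal $U$ with $|p|_1+|Up|_1\ge c_1\sqrt n|p|$ for all $p$. Take $n=\lfloor m/2\rfloor$, $A=2I$ and $B=[I\ \ U^\top]$, with an extra zero column if $m$ is odd. Then (26) and (27) give $r_\star\ge c_1\sqrt n$ and $r_{\rm sec}\le2$. ∎

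*Arbitrary estimators.* A two-point argument shows that neither another estimator nor another experiment can improve the order $T^{-1/2}$.

**Proposition 2.** Suppose that $A$ has no eigenvalue of modulus one and that $0<r_\star<\infty$. Let the $e(t)$ be independent $\mathcal N(0,\sigma^2I)$, let $x(0)$ be an independent nondegenerate Gaussian vector, and let $w$ be fixed. Let the inputs $v(t)\in\mathcal U$ follow any causal, possibly randomized, policy based on the measurements.

Let $\tilde r$ be a function of the data such that, for every plant $(A,aB)$ with $0<a\le1$, the inequality $\tilde r\le r_\star(A,aB)$ holds with probability at least $1-\delta$. Then, for the plant $(A,B)$,
$$\mathbb P\big\{\tilde r\le(1-c_0T^{-1/2})\,r_\star\big\}\ge\tfrac34-\delta,$$
where $c_0>0$ does not depend on $T$, on the policy or on $\tilde r$. The same holds with $r_{\rm sec}$ in place of $r_\star$.

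*Proof.* First fix an admissible input sequence. Solving the stable modes forward and the unstable modes backward gives a solution of $g^+=Ag+Bv$ on $0,\dots,T$, bounded independently of $T$ and of the input.

The output of $(A,B)$ equals the output of $(A,aB)$ with initial state $x(0)-(1-a)g(0)$ and noise $e+(1-a)g$. These are mean shifts of nondegenerate Gaussian vectors. The Kullback–Leibler divergence between the two output laws is therefore at most $c_1T(1-a)^2$, for some constant $c_1$.

Now allow a causal policy. By the Kalman filter equations, $y(t)$ given the past is Gaussian, with a covariance that depends on neither $a$ nor the data. The difference between its conditional means under the two plants depends only on past inputs. By the chain rule, the divergence is the expectation of a function of the realized input sequence. That function is the divergence for the corresponding fixed sequence, so the same bound holds.

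Choose $c_0\in(0,1)$ with $c_1c_0^2\le1/8$, and set $a=1-c_0T^{-1/2}$. By Pinsker's inequality, the two laws differ by at most $1/4$ in total variation. Scaling the ellipsoids shows that $r_\star(A,aB)=a\,r_\star(A,B)$, and likewise for $r_{\rm sec}$. The event $\{\tilde r\le a\,r_\star(A,B)\}$ thus has probability at least $1-\delta$ under $(A,aB)$, and at least $3/4-\delta$ under $(A,B)$. ∎

## 7. Conclusions

An ellipsoid of state-input pairs separates the design into one data-dependent LMI and one exact geometric condition. Given a noise level and a valid instrument, this yields regional guarantees from a single finite experiment. For plants stabilizable at the prescribed rate, a static anti-windup loop suffices to approach the best contractive ellipsoid.

Optimality is relative to quadratic certificates, and the true basin may be larger. For a single input the sector condition already reaches $r_\star$, so the gain there is only statistical. The description of $\mathcal S$ is exponential in $m$. When modes lie on the circle of radius $\eta$, we have proved convergence but no rate.
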